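# Sharp Selected-Score Certificates from One Inequality

Claude

*Autonomous unpublished manuscript*

*A short proof of the transfer theorem and its converse*

**Abstract.** A prompt chosen on $k$ examples scores better on them than it will in deployment. Li and Long (2026) show that a selection of information capacity $\kappa$ makes the score optimistic by an amount of order at most $\sqrt{\kappa/k}$. Their bounds hold in expectation, with high probability, and in PAC-Bayesian form, and both the rate and the leading constant are sharp. We prove all of this from one elementary inequality, $\mathbb E_\nu[h/q]\le\mathbb E_\rho h$ for $q=d\nu/d\rho$. The three certificates come from one test function under three reference laws; this half consolidates known arguments. The main simplification is in the converse. Comparing a random walk with a shorter walk that has been reflected and shifted gives, in a few lines, a tail bound that yields the rate and the exact constant together. It replaces four lemmas, an imported reverse Chernoff bound, and a case split. The proof is self-contained and loses nothing in constants or generality.

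## 1 Introduction

Give each of $N$ prompts an independent fair coin as its loss on each of $k$ examples, and keep the prompt with the fewest errors. Its risk is $1/2$, but its score is lower by roughly $\sqrt{\log N/(2k)}$. The main result of Li and Long (2026) is that this experiment is asymptotically the worst case among all selection procedures of capacity $\kappa=\log N$. Their Theorem 4.2 gives the upper bounds and their Theorem 4.3 shows that they are attained. We reprove both.

**A guiding example.** Let $G$ be standard Gaussian and $x\ge0$. The variable $x+|G|$ always lies in $[x,\infty)$, and its law has density $2e^{x^2/2+xy}$ at the point $x+y$ relative to the law of $G$. Jensen's inequality gives

$$
\mathbb P(G\ge x)=\tfrac12\,\mathbb E\,e^{-x^2/2-x|G|}\ \ge\ \tfrac12\,e^{-x^2/2-x}.
$$

This bound is useful at every $x$ and has the right exponent as $x\to\infty$. It is also a change of measure, like the upper bounds. The existing converse, by contrast, needs one argument for small libraries, another for large ones, and a third for the constant. This suggests the question:

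> *Can a single change of measure prove both the certificates and their sharpness?*

**Shifting a walk.** A sum of $k$ signs cannot simply be shifted by $r$, since it would leave its own support. We first shorten it to $k-r$ steps. The likelihood ratio then becomes a product of $r$ simple factors, and the Gaussian exponent $r^2/(2k)$ comes from the sum $1+2+\dots+r$.

**Main results.**

1. **Three certificates from one test function.** We obtain the expected, realized, and posterior bounds, with their original hypotheses and constants, from Lemma 4.1 (Theorem 4.2). The original proof of this half was already short, and our gain here is only that one argument replaces three.

2. **One tail bound at every scale.** The same lemma shows that a sum $Y_k$ of $k$ fair signs satisfies
$$
\mathbb P(Y_k\ge r)\ \ge\ \tfrac12\exp\Bigl\{-\tfrac12\Bigl(1+\frac r{\sqrt{k-r}}\Bigr)^2\Bigr\}
$$
for all integers $0\le r\le k/2$ (Lemma 4.3). The proof uses no Stirling formula, entropy expansion, or concentration estimate.

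3. **Rate and constant from one estimate.** Holding one prompt in reserve turns this tail bound into a bound on the expected gap with no error term. Both sharpness statements follow by substituting two values of one parameter (Theorem 4.4). The exact constant comes with explicit errors, and the hypothesis $\log k=o(\kappa)$ weakens to $\kappa\to\infty$.

## 2 Related work

**Information and generalization.** The three certificates descend from the mutual-information bound of Russo and Zou (2016) and Xu and Raginsky (2017), the maximal-leakage bound of Esposito et al. (2021), and the PAC-Bayesian bound of Catoni (2007). Li and Long (2026) formulate them for pipelines that also choose which examples are scored. The setting, the theorems, and the extremal pipeline used here are theirs.

**Unified changes of measure.** Lemma 4.1 is classical: its second part is the inequality of Donsker and Varadhan (1975). Deriving several bounds from one exponential inequality goes back at least to Zhang (2006) and Catoni (2007). The closest precedent for our upper half is Hellström and Durisi (2020), who obtain average, PAC-Bayesian, and single-draw bounds this way but recover the leakage bound only up to a logarithmic term. Liu et al. (2026) use data processing to recover the leakage bound exactly, and the expected bound up to constants.

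We keep both exact by using, for leakage, the normalized envelope of Shtarkov (1987) as reference law. Its role in PAC-Bayes theory is developed by Grünwald and Mehta (2019). Esposito et al. (2021, Remark 7) already observe that their change of measure applies to functions as well as events.

**Binomial tails and maxima of walks.** Proving tail lower bounds by change of measure is Cramér's idea (see Dembo and Zeitouni, 1998). The usual exponential tilt requires a concentration estimate under the tilted law and an expansion of the cumulant. Our comparison law lives inside the tail event and requires neither.

Orabona and Pál (2015) bound the expected maximum of independent walks with the exact leading constant, using a tail estimate of McKay, Stirling's formula, and a Mills-ratio bound. The wider asymptotic range in Theorem 4.4 already follows from their work, although their bound is vacuous for small libraries. Chang (2026) gives much better uniform constants than ours for the expected maximum of absolute values. Kuszmaul (2025) has a very simple block argument for the tail, which loses a constant factor in the exponent.

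The ratio of binomial coefficients in our proof is the one used for *upper* tail bounds by Linial and Luria (2014). Pelekis (2016) also obtains lower bounds by passing to binomials with fewer trials, through tail conditional expectations. We have not seen the argument of Lemma 4.3 elsewhere, though its Gaussian version above is folklore.

## 3 Transcripts and capacities

We use the setting of Li and Long (2026). Spaces are standard Borel, and all maps are jointly measurable.

### 3.1 Stores and scores

Given side information $U=u$, a *store* $S=(Z_1,\dots,Z_n)$ has law $\mathbf P_u$, and each item has marginal law $P_u$. A *pipeline* is a Markov kernel $K_u(dt\mid s)$ that produces a *transcript* $T$ in a space $\mathcal T$.

**Definition 3.1 (Score and gap).** A transcript $t$ determines a real-valued loss $\ell_t$, distinct indices $i_j(t)$, and weights $w_j(t)\ge0$ with sum one. Put

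$$
\widehat L_S(t)=\sum_jw_j(t)\,\ell_t(Z_{i_j(t)}),\qquad L_u(t)=\mathbb E_{Z\sim P_u}\ell_t(Z),\qquad \mathrm{gap}_u(t,S)=L_u(t)-\widehat L_S(t).
$$

### 3.2 Two laws and two capacities

**Definition 3.2 (Capacities).** The *real law* is $Q_u(ds,dt)=\mathbf P_u(ds)K_u(dt\mid s)$. The *ghost law* $\bar Q_u$ is the product of its two marginals. Mutual information and maximal leakage (Issa et al., 2020) are

$$
I(T;S\mid U)=\mathbb E_U\mathrm{KL}(Q_U\|\bar Q_U),\qquad \mathcal L(S\to T\mid U=u)=\log\int f_u^*\,d\mu .
$$

Here $f_u(t\mid s)$ is a density of $K_u(\cdot\mid s)$, for $\mathbf P_u$-almost every $s$, with respect to a $\sigma$-finite measure $\mu$. Its *envelope* is $f_u^*(t)=\operatorname{ess\,sup}_{s\sim\mathbf P_u}f_u(t\mid s)$. If there is no such $\mu$, the leakage is infinite.

### 3.3 Effective sample size

A variable $X$ is *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

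**Assumption 3.3 (Sampling).** Each $u$ falls under one of two cases.

- (a) The items are i.i.d., and $\ell_t(Z)-L_u(t)$ is $\sigma^2$-sub-Gaussian for each $t$. Every item counts as its own block.
- (b) The items form fixed, mutually independent blocks, with any dependence inside a block. Losses lie in $[0,1]$ and $\sigma^2=1/4$.

Let $\pi_g(t)$ be the total weight that $t$ puts on block $g$. For a set $\mathcal T_0$ of transcripts, define

$$
k_{\rm eff}=\inf_u\inf_{t\in\mathcal T_0}\frac1{\sum_g\pi_g(t)^2},\qquad v=\frac{\sigma^2}{k_{\rm eff}} .
$$

Uniform weights on $k$ independent items give $k_{\rm eff}=k$.

## 4 Transfer in both directions

We state the inequality first, then the certificates, then their converse. Full proofs are in the appendix.

### 4.1 The inequality

**Lemma 4.1 (Change of measure).** *Let $\nu\ll\rho$ be probability laws with density $q=d\nu/d\rho$, and let $h\ge0$ satisfy $0<\mathbb E_\rho h<\infty$. Then*

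$$
\mathbb E_\nu[h/q]\le\mathbb E_\rho h. \tag{1}
$$

*Consequently, if $\mathrm{KL}(\nu\|\rho)<\infty$, the positive part of $\log h$ is $\nu$-integrable and*

$$
\mathbb E_\nu\log h\le \mathrm{KL}(\nu\|\rho)+\log\mathbb E_\rho h. \tag{2}
$$

For the certificates, we know $\mathbb E_\rho h$ and bound the left side. For the converse, we know the left side and bound $\mathbb E_\rho h$.

### 4.2 The three certificates

**Theorem 4.2 (Transfer; Li and Long, Theorem 4.2).** *Suppose Assumption 3.3 holds and $K_u(\mathcal T_0\mid s)=1$ for all $s$ and almost all $u$. Let $\delta\in(0,1)$.*

*(i) **Expected gap.** $\ |\mathbb E\,\mathrm{gap}_U(T,S)|\le\sqrt{2v\,I(T;S\mid U)}$.*

*(ii) **Realized gap.** Suppose $\mathcal L(S\to T\mid U=u)\le\kappa$ for almost all $u$. For either fixed sign, with probability at least $1-\delta$,*

$$
\pm\,\mathrm{gap}_U(T,S)\le\sqrt{2v\,(\kappa+\log(1/\delta))}.
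$$

*(iii) **Posterior risk.** Fix $u$, $\lambda>0$, and a law $\Pi_u$ on $\mathcal T$ that does not depend on $S$. In this clause $\mathcal T_0$ may be any set with $\Pi_u(\mathcal T_0)=1$. With probability at least $1-\delta$ over $S$, all laws $Q\ll\Pi_u$ satisfy*

$$
\mathbb E_QL_u\le\mathbb E_Q\widehat L_S+\frac{\mathrm{KL}(Q\|\Pi_u)+\log(1/\delta)}\lambda+\frac{\lambda v}2 .
$$

As usual, a bound with infinite divergence asserts nothing, and (iii) concerns laws $Q$ for which the two expectations are defined.

*Proof idea.* The function $h=\exp\{\lambda\,\mathrm{gap}-\lambda^2v/2\}$ has mean at most one whenever the transcript is drawn independently of the store. Draw it from its marginal law for (i), from the normalized envelope for (ii), and from $\Pi_u$ for (iii). Then apply Lemma 4.1 (Appendix A).

### 4.3 Why the certificates are sharp

Let $Y_k$ denote a sum of $k$ independent fair signs.

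**Lemma 4.3 (Reflect and shift).** *For integers $k\ge1$ and $0\le r\le k/2$,*

$$
\mathbb P(Y_k\ge r)\ge\tfrac12\exp\Bigl\{-\tfrac12\Bigl(1+\frac r{\sqrt{k-r}}\Bigr)^2\Bigr\}.
$$

For $\kappa\ge1$ and $n\ge k$, the *best-of-$N$ pipeline* has $N=\lfloor e^\kappa\rfloor$ prompts and no side information. Items are i.i.d. uniform on $\{-1,1\}^N$, and prompt $j$ has loss $(1+z_j)/2\in\{0,1\}$. The pipeline scores every prompt on the first $k$ items with equal weights and outputs the best, breaking ties by index.

**Theorem 4.4 (Sharpness; contains Li and Long, Theorem 4.3).** *For every $n\ge k$, the best-of-$N$ pipeline has $I(T;S)\le\mathcal L(S\to T)\le\kappa$, and its gap satisfies the following bounds.*

*(i) **Rate.** If $1\le\kappa\le k/16$, then $\mathbb E\,\mathrm{gap}\ge\frac1{55}\sqrt{\kappa/k}$.*

*(ii) **Constant.** If $2\le\kappa\le k/8$, then $\mathbb P(\mathrm{gap}>a)\ge1-\eta$ and $\mathbb E\,\mathrm{gap}\ge(1-\eta)a$, where*

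$$
a=\sqrt{\frac\kappa{2k}}-\frac1{\sqrt k}-\frac\kappa{2k},\qquad \eta=\exp\bigl\{-e^{\sqrt{2\kappa}}/10\bigr\}.
$$

*In particular, if $\kappa\to\infty$ and $\kappa=o(k)$, then $\eta\to0$ and $a=(1-o(1))\sqrt{2\sigma^2\kappa/k}$ with $\sigma^2=1/4$. So the constant in Theorem 4.2(i) is exact, as is the constant in Theorem 4.2(ii) for each fixed $\delta$.*

*Proof idea.* Lemma 4.3 is inequality (2) with $\nu$ the law of $r+|Y_{k-r}|$. The gap is the maximum of $N$ independent walks, divided by $2k$. Either one of the last $N-1$ walks reaches $r$, or we fall back on the first. The first walk is independent of that alternative, so it contributes exactly zero in expectation (Appendix B).

## 5 Discussion

**What has been removed.** Table 1 compares the two proofs. Our proof imports none of the source's lemmas or auxiliary results; Hoeffding's lemma and inequality (2) are proved where they are used.

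| Claim | Li and Long (2026) | This paper |
|---|---|---|
| Three certificates | Donsker–Varadhan at each $u$, then Jensen over $U$; a Chernoff bound and a leakage transfer for events; Donsker–Varadhan on transcripts | Lemma 4.1 with one test function, and Markov's inequality |
| Sharp rate | An imported reverse Chernoff bound (Matoušek and Vondrák, 2008); a parity reduction; a Cauchy–Schwarz error term; a split at $N=3000$; a fourth-moment argument for small $N$ | Estimate (5) at $x=\sqrt\kappa$ |
| Exact constant | The method of types; a series for binary relative entropy; a second maximal lemma | Estimate (5) at $x=\sqrt{2\kappa}-2$ |

**Table 1. Ingredients of the two proofs.** Estimate (5) combines Lemma 4.3 with the reserved prompt.

**Why one estimate suffices.** Two losses force the case distinctions in the original proof. The method of types keeps one atom of the tail and pays a factor $k+1$, which is why it needs $\log k=o(\kappa)$. Lemma 4.3 uses the whole tail and has prefactor $1/2$. Also, Li and Long, like Orabona and Pál (2015), fall back on the first walk on an event that depends on it. This creates a negative term that overwhelms the bound for small $N$. Keeping the first walk out of the event removes that term.

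**Open directions.** The constant $1/55$ is slightly better than the original $\sqrt{1-\log2}/32$, but we have not tried to optimize it. The product formula behind Lemma 4.3 relies on equal weights. An equally short argument for unequal weights would be of interest.

---

# Appendix

**Organization.** Appendix A proves Lemma 4.1 and the certificates. Appendix B proves the tail bound and the converse.

## A The certificates

### A.1 Change of measure

**Proof of Lemma 4.1.** The left side of (1) equals $\mathbb E_\rho[h\,\mathbf 1\{q>0\}]$, which proves (1). For (2), put $w=\mathbb E_\rho h$. Since $\log x\le x-1$, we have $\nu$-almost surely

$$
\log h\le\log q+\log w+\Bigl(\frac h{qw}-1\Bigr).
$$

The right side is $\nu$-integrable, and the bracket has mean at most zero by (1). ∎

### A.2 One test function, three reference laws

**Proof of Theorem 4.2.** In (i) and (ii) we may assume $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma\downarrow0$.

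*The test function.* For real $\lambda$, let

$$
h_\lambda(u,s,t)=\exp\{\lambda\,\mathrm{gap}_u(t,s)-\lambda^2v/2\}\,\mathbf 1\{t\in\mathcal T_0\}.
$$

For fixed $u$ and $t$, the gap is $\sum_g\pi_g(t)X_g$, summed over blocks of positive weight. Here $X_g$ is $L_u(t)$ minus the weighted average of the scored losses in block $g$. The $X_g$ are independent and $\sigma^2$-sub-Gaussian. In case (a) this is assumed. In case (b) it is Hoeffding's (1963) lemma: $\log\mathbb Ee^{\lambda X_g}$ and its derivative vanish at zero, and its second derivative is the variance of a law on an interval of length one, hence at most $1/4$. Multiplying over blocks gives

$$
\mathbb E_{S\sim\mathbf P_u}h_\lambda(u,S,t)\le1\qquad\text{for all }u,t,\lambda. \tag{3}
$$

*(i) Expected gap.* Let $\nu$ and $\rho$ be the real and ghost laws of the triple $(U,S,T)$. Then $\mathrm{KL}(\nu\|\rho)=I(T;S\mid U)$, which we may assume finite, and $\mathbb E_\rho h_\lambda\le1$ by (3). Lemma 4.1 at $\lambda=\pm1$ shows that the gap is integrable, and (2) gives

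$$
\lambda\,\mathbb E\,\mathrm{gap}-\lambda^2v/2\le I(T;S\mid U).
$$

Take $\lambda=\mathbb E\,\mathrm{gap}/v$.

*(ii) Realized gap.* Fix $u$ with $C=\int f_u^*\,d\mu\le e^\kappa$, and let $\rho=\mathbf P_u\otimes(f_u^*\mu/C)$. By Tonelli's theorem, $f_u\le f_u^*$ almost everywhere for $\mathbf P_u\otimes\mu$. So $\nu=Q_u$ has density $q\le e^\kappa$ relative to $\rho$, and (1) and (3) give $\mathbb E_\nu h_\lambda\le e^\kappa$. By Markov's inequality, $h_\lambda\le e^\kappa/\delta$ with probability at least $1-\delta$. For $\epsilon=\sqrt{2v(\kappa+\log(1/\delta))}$ and $\lambda=\pm\epsilon/v$, this says $\pm\,\mathrm{gap}\le\epsilon$. Average over $u$.

*(iii) Posterior risk.* By (3), Tonelli's theorem, and Markov's inequality, $\mathbb E_{t\sim\Pi_u}h_\lambda(u,S,t)\le1/\delta$ with probability at least $1-\delta$. This event does not involve $Q$. On it, (2) with $\nu=Q$ and $\rho=\Pi_u$ gives

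$$
\lambda\,\mathbb E_Q\mathrm{gap}-\lambda^2v/2\le\mathrm{KL}(Q\|\Pi_u)+\log(1/\delta).
$$

Divide by $\lambda$ and use $L_u=\widehat L_S+\mathrm{gap}$. ∎

## B Sharpness

### B.1 The reflected and shifted walk

**Proof of Lemma 4.3.** Put $m=k-r$. Let $\rho$ be the law of $Y_k$ and $\nu$ the law of $r+|Y_m|$. For a value $y=2b-m\ge0$ of $Y_m$,

$$
\frac{\mathbb P(Y_m=y)}{\mathbb P(Y_k=r+y)}
=\frac{2^r\binom mb}{\binom{m+r}{b+r}}
=\prod_{j=1}^r\frac{2(b+j)}{m+j}
=\prod_{j=1}^r\Bigl(1+\frac{y+j}{m+j}\Bigr)
\le\exp\Bigl\{\frac{ry}m+\frac{r(r+1)}{2m}\Bigr\}. \tag{4}
$$

By the symmetry of $Y_m$, the density $d\nu/d\rho$ at $r+y$ is at most twice this ratio. Apply (2) to the indicator $h$ of $[r,\infty)$, which equals one $\nu$-almost surely. Since $\mathbb E|Y_m|\le(\mathbb EY_m^2)^{1/2}=\sqrt m$ and $r\le m$,

$$
-\log\mathbb P(Y_k\ge r)\le\mathrm{KL}(\nu\|\rho)\le\log2+\frac r{\sqrt m}+\frac{r^2}{2m}+\frac12=\log2+\frac12\Bigl(1+\frac r{\sqrt m}\Bigr)^2 .\qquad∎
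$$

### B.2 One estimate at two thresholds

**Proof of Theorem 4.4.**

*Step 1 (capacity and gap).* The transcript is a function of $S$ and takes some number $N'\le N$ of values with positive probability. Hence

$$
I(T;S)=H(T)\le\log N'=\mathcal L(S\to T)\le\kappa .
$$

Every prompt has risk $1/2$. So $\mathrm{gap}=\max_jW_j/(2k)$, where the $W_j=-\sum_{i\le k}Z_{i,j}$ are independent copies of $Y_k$.

*Step 2 (one prompt in reserve).* For $0\le x\le\sqrt k/2$, put

$$
r=\lfloor x\sqrt k-x^2/2\rfloor\in[0,k/2],\qquad A=\Bigl\{\max_{2\le j\le N}W_j\ge r\Bigr\}.
$$

Squaring $r+x^2/2\le x\sqrt k$ gives $r^2\le x^2(k-r)$. By Lemma 4.3, $p=\mathbb P(Y_k\ge r)\ge\frac12e^{-(1+x)^2/2}$. Independence gives $\mathbb P(A^c)\le e^{-(N-1)p}$, and $N\ge2$ gives $N-1\ge(N+1)/3\ge e^\kappa/3$.

Moreover, $\max_jW_j\ge r\mathbf 1_A+W_1\mathbf 1_{A^c}$. The last term has mean zero because $W_1$ is centered and independent of $A$. Therefore

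$$
\mathrm{gap}\ge\frac r{2k}\ \text{ on }A,\qquad
\mathbb E\,\mathrm{gap}\ge\frac r{2k}\,\mathbb P(A),\qquad
\mathbb P(A)\ge1-\exp\bigl\{-\tfrac16e^{\kappa-(1+x)^2/2}\bigr\}. \tag{5}
$$

*(i) The rate.* Take $x=\sqrt\kappa\le\sqrt k/4$. Then $(1+x)^2/2\le1+\kappa$, so $\mathbb P(A)\ge1-e^{-1/(6e)}>1/17$. Since $1\le\kappa\le k/16$, we have $\kappa/2\le\sqrt{\kappa k}/8$ and $1\le\sqrt{\kappa k}/4$. Thus $r\ge\sqrt{\kappa k}-\kappa/2-1\ge\frac58\sqrt{\kappa k}$, and

$$
\mathbb E\,\mathrm{gap}\ge\frac5{272}\sqrt{\frac\kappa k}\ge\frac1{55}\sqrt{\frac\kappa k}.
$$

*(ii) The constant.* Take $x=\sqrt{2\kappa}-2\in[0,\sqrt k/2]$. Then $\kappa-(1+x)^2/2=\sqrt{2\kappa}-\frac12$. As $6\sqrt e<10$, we get $\mathbb P(A)\ge1-\eta$. Also $x^2/2+1\le(x+2)^2/2=\kappa$, so

$$
r>x\sqrt k-x^2/2-1\ge\sqrt{2\kappa k}-2\sqrt k-\kappa=2ka .
$$

Both bounds now follow from (5).

Finally, let $\kappa\to\infty$ with $\kappa=o(k)$. Then $\eta\to0$ and

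$$
\frac a{\sqrt{\kappa/(2k)}}=1-\sqrt{\frac2\kappa}-\sqrt{\frac\kappa{2k}}\ \longrightarrow\ 1 .
$$

This pipeline has $v=1/(4k)$, so Theorem 4.2(i) and (ii) give the upper bounds $\sqrt{\kappa/(2k)}$ and $\sqrt{(\kappa+\log(1/\delta))/(2k)}$. For fixed $\delta$, both are $(1+o(1))\,a$. ∎
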